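# Without Regularization, Noisy Gradient Descent on Over-Parameterized ReLU Networks Converges to Bad Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A network whose last hidden layer is as wide as the training set has no bad basins: its sub-optimal local minima lie on plateaus. One expects noise to carry gradient descent off these plateaus and toward the global minimum. We prove that in the long run the opposite happens. For a one-hidden-layer ReLU network with unregularized square loss, Langevin dynamics converges in probability to the set of sub-optimal local minima. This holds for any $N$ distinct inputs, almost all labels, every width at least $N$, every noise level and every initialization, including a global minimum. If the inputs are affinely independent, all neurons die. For networks of any depth with ReLU, sigmoid, softplus, GELU or Swish activation, the output collapses to zero with positive probability from every initialization.

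## 1 Introduction

Landscape analysis of neural networks is meant to explain why local search works. Li, Ding and Sun [1] showed that a fully connected network whose last hidden layer has as many neurons as there are samples has no bad setwise strict local minimum. They also showed that non-strict bad local minima can remain. These lie on plateaus, which they regarded as not truly bad.

This interpretation is a prediction about dynamics. Gradient descent may stop on a plateau, but with added noise it should wander across the plateau, find an exit and continue downhill. Does noisy gradient descent on an over-parameterized network end up near the global minimum? If not, where does it end up?

### 1.1 Main Contributions

We study Langevin dynamics, the continuous-time form of gradient descent with Gaussian noise. As in [1], the loss has no regularizer, the weights are unconstrained, and all layers are trained.

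Our main result (Theorem 1) determines where a one-hidden-layer ReLU network goes. With probability tending to one, the weights approach a plateau of local minima near which the network can only produce outputs in a proper subspace. For almost all labels these minima are sub-optimal (Corollary 1). In high input dimension the network forgets the data entirely (Corollary 2). No choice of width, noise level or initialization avoids this outcome. We also show that the collapse has positive probability at every depth and for many common activations (Theorem 2).

The mechanism is entropic. The weights grow like $\sqrt t$ while the output stays bounded, so each independent output direction costs a factor of order $t$ in available volume. The dynamics gives up output directions to gain volume, even though the loss increases.

The proof has three steps. First, we cut the weight space into finitely many pieces that satisfy a Poincaré inequality uniformly in time. Second, we prove an entropy inequality precise enough to detect escapes whose rate is only $1/(t\log t)$. Third, we identify the pieces in which the dynamics can remain.

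### 1.2 Related Works and Discussions

A one-hidden-layer network of width at least $N$ has a non-increasing path from every point to a global minimum [2]; see [3] for deep versions. Bad local minima nevertheless exist for many activations [4], although for ReLU most activation patterns contain none [5]. These results are static. Theorem 1 shows that the exceptional patterns are the ones that noise selects.

On a compact domain, or with a coercive regularizer, Langevin dynamics converges to a Gibbs measure that concentrates on the global minima as the noise vanishes [6, 7]. Hitting-time bounds [8] and mean-field results [9] also rely on confinement. Simulated annealing can fail without sufficient growth at infinity [10]. Theorem 1 shows that for ReLU networks, removing the confinement reverses the classical conclusion.

Fornasier, Sun and Ward [11] analyze Langevin dynamics under Polyak–Łojasiewicz conditions. Tsipory et al. [12] obtain optimization bounds by controlling the smallest eigenvalue of the neural tangent kernel. In our setting this eigenvalue equals zero with probability tending to one. There is no conflict with finite-time guarantees: we prove no rate, and the collapse may take extremely long for a wide network.

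The closest work is that of Portilheiro, Liebana, Saxe and Orbanz [13]. They derive a simplicity bias from the entropy of symmetries, including for unregularized Langevin dynamics on diagonal networks. Collapse driven by the state-dependent noise of SGD is studied in [14]. The idea that volume exponents select among singular solutions belongs to singular learning theory [15], which describes equilibrium distributions. Here there is no equilibrium, and the task is to show that the dynamics leaves every region of full rank, from every starting point. We are not aware of an earlier result of this kind.

Self-similar variables and entropy dissipation are classical tools for parabolic equations. Our decomposition uses the Brascamp–Lieb inequality [16] and is in the spirit of Gromov's spectral bounds for semialgebraic sets [17].

### 1.3 Paper Organization

Section 2 defines the model and Section 3 states the results. Section 4 proves the theorems, and Section 5 concludes. The lemmas and propositions are proved in the Appendix.

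## 2 Preliminaries

Let $X\in\mathbb R^{N\times d}$ have the inputs $x_1,\dots,x_N$ as rows, and let $y\in\mathbb R^N$ be the labels. A ReLU network of width $m$ has weights $W=(a_j,w_j)_{j\le m}\in\mathbb R^n$, where $n=m(d+1)$. Its hidden-layer matrix, output and loss are
$$T(w)=\big[(Xw_1)_+,\dots,(Xw_m)_+\big],\qquad f(W)=T(w)a,\qquad E(W)=\tfrac12|f(W)-y|^2 .$$
We write $T_{-j}$ for $T$ without its $j$-th column, and $x_-=\max(-x,0)$. A neuron is *dead* if $x_i^\top w_j<0$ for all $i$, and *alive* otherwise.

Noisy gradient descent with inverse temperature $\beta>0$ is
$$dW_t=-\nabla E(W_t)\,dt+\sqrt{2/\beta}\,dB_t. \tag{1}$$

We use the following standard facts, valid for any locally Lipschitz $E\ge0$ [18, 19]. Equation (1) has a unique weak solution, which does not explode. Its semigroup $P_t$ is symmetric with respect to $e^{-\beta E}dW$, with Dirichlet form $\beta^{-1}\int|\nabla F|^2e^{-\beta E}dW$. For $t>0$, the law of $W_t$ has a positive continuous density, which is a locally $H^1$ weak solution of the Fokker–Planck equation.

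## 3 Main Results

### 3.1 Assumptions

**Assumption 1** *The last coordinate of every $x_i$ equals $1$.*

This only says that the hidden neurons have biases. It ensures that the dead weight vectors form a non-empty open cone.

### 3.2 Main Theorem

A *cell* $\mathcal C$ is a non-empty open set of weights obtained by prescribing a strict sign for every $x_i^\top w_j$. Let $D_j$ be the diagonal $0/1$ matrix of the samples on which neuron $j$ is active. On $\mathcal C$,
$$f(W)=Jv:=\sum_jD_jXv_j,\qquad v_j=a_jw_j .$$
Thus $f$ takes values in the subspace $L(\mathcal C)=\operatorname{range}J$.

**Definition 1 (Plateau)** *The plateau of $\mathcal C$ is the set of $W\in\mathcal C$ such that $f(W)$ is the orthogonal projection of $y$ onto $L(\mathcal C)$.*

Every point of a plateau is a non-strict local minimum, with loss $\frac12\operatorname{dist}(y,L(\mathcal C))^2$.

**Definition 2 (Deficient cell)** *A cell is deficient if $\dim L(\mathcal C)<\min(m,N)$ and $L(\mathcal C)$ is not a non-zero coordinate subspace of $\mathbb R^N$.*

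**Theorem 1** *Suppose that Assumption 1 holds. Fix any width, any labels, any $\beta>0$, any initialization and any $\gamma<1/2$. With probability tending to one as $t\to\infty$, the point $W_t$ lies in a deficient cell and is within distance $t^{-\gamma}$ of the plateau of that cell.*

**Corollary 1 (Convergence to bad local minima)** *Let the inputs be distinct, and let $y$ lie outside a certain finite union of proper subspaces determined by $X$. There is $\Delta=\Delta(X,y)>0$ such that, for every $m\ge N$, every $\beta$ and every initialization,*
$$\min E=0\qquad\text{but}\qquad \mathbb P\big(E(W_t)\ge\Delta\big)\to1 .$$
*The distance from $W_t$ to the set of bad local minima tends to zero in probability.*

**Proof:** A ReLU network with $N$ neurons and biases interpolates any labels on $N$ distinct inputs. Only finitely many subspaces $L(\mathcal C)$ occur, even as $m$ varies. Exclude the proper ones, and let $\Delta$ be half the squared distance from $y$ to their union. □

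The gap $\Delta$ may be small. In high dimension, however, nothing is retained.

**Corollary 2 (Complete forgetting)** *Suppose that any $d$ or fewer of the $x_i$ are linearly independent, and that $\min(m,N)\le d$. Then for all labels, the probability that every neuron is dead tends to one.*

**Proof:** In a deficient cell, each $D_jX$ has rank less than $d$. Its non-zero rows are therefore independent, so its range is a coordinate subspace. Hence $L(\mathcal C)$ is a coordinate subspace, and it must be $\{0\}$. □

### 3.3 Deep Networks and Other Activations

Now consider the fully connected network of [1], with $H$ hidden layers, biases in the hidden layers, a scalar linear output and square loss.

**Assumption 2** *The activation $\sigma$ is locally Lipschitz and definable in an o-minimal expansion of the real field. Moreover, $x\sigma(x)\to0$ as $x\to-\infty$, and $\liminf_{x\to\infty}\sigma(x)>0$.*

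This covers ReLU, sigmoid, softplus, GELU and Swish [20, 21].

**Theorem 2** *Suppose that Assumption 2 holds. For any depth, widths, data, $\beta$ and initialization, there is an event of positive probability on which $f(W_t)\to0$ in probability.*

## 4 Proof of Theorem 1

Rescaling $W$, $y$ and time, we may take $\beta=1$. Constants $C$ may depend on $X,y,m,W_0$, but not on time.

**Step 1: Rescale the weights and cut the space into pieces.**

Put $s=\log(2t)$ and $V=W/\sqrt{2t}$. From now on $(a,w)$ denote the components of $V$. The output of the original network is $z=e^sf(V)$. Define
$$U_s=\tfrac12|V|^2+\tfrac12|z-y|^2,\qquad \pi_s=e^{-U_s}dV .$$
The law $\mu_s=u\,\pi_s$ of $V$ satisfies
$$\partial_s\mu_s=\tfrac12\operatorname{div}(\pi_s\nabla u). \tag{2}$$

Homogeneity gives $W\cdot\nabla E=2\langle f,f-y\rangle\ge|f|^2-|y|^2$. By Itô's formula, $\mathbb E|W_t|^{2p}\le C_p(1+t)^p$ and $\mathbb E\int_0^t|f|^2\le C(1+t)$. Hence, for $s\ge1$,
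$$\mathbb E|V|^2\le C,\qquad \int_s^{s+1}\mathbb ER^2\le C,\qquad\text{where } R=1+|z|+|V|^4. \tag{3}$$

**Lemma 1** *Up to a null set, $\mathbb R^n$ is a disjoint union of finitely many open pieces $\Omega_i$, independent of $s$ and each contained in a cell. With $Z_i=\pi_s(\Omega_i)$ and $\nu_i=\pi_s|_{\Omega_i}/Z_i$, the following hold for large $s$.*

*(a) $\operatorname{Var}_{\nu_i}F\le C\int|\nabla F|^2d\nu_i$ for all bounded, locally $H^1$ functions $F$.*

*(b) There are integers $\lambda_i,\kappa_i\in[0,n]$ such that $(\log Z_i)'=-\lambda_i+\kappa_i/s+O(s^{-2})$. In particular, $Z_ie^{\lambda_is}s^{-\kappa_i}$ has a positive limit.*

*(c) Each piece is of one of two types.*

- *A **soft** piece has a neuron $j$ with $\nu_i(I_j)\ge s^{-\min(\kappa_i,1)}/C$, where $I_j=\{|V|\le C_0,\ |z|\le C_0,\ |a_j|\le C_0e^{-s}\}$ for a constant $C_0$.*
- *A **stiff** piece has $\kappa_i=0$, and the law of $(V,z)$ under $\nu_i$ converges weakly as $s\to\infty$. In the limit, all $a_j$ are almost surely non-zero, $\mathbb E\langle z,z-y\rangle=\lambda_i$, and $v$ has a density on a subspace of $\ker J$ of dimension $md-\lambda_i$.*

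**Step 2: Show that the law settles on finitely many density levels.**

For a level $c>0$, define
$$G_c=\frac u{u+c},\qquad \mu^c=c\,G_c^2\,\pi_s,\qquad D_c=c\int|\nabla G_c|^2d\pi_s,\qquad H_c=\int G_c\,d\mu_s .$$
The measure $\mu^c$ is the part of $\mu_s$ on which $u$ is of order $c$. Direct computation gives
$$\mu^c\le c\,G_c\pi_s\le\mu_s,\qquad \mu_s=\int_0^\infty\mu^c\,\frac{dc}c,\qquad \int_{c_1}^{c_2}\mu^c(\mathbb R^n)\frac{dc}c=H_{c_1}-H_{c_2}, \tag{4}$$
$$\mu^{c'}\le A\mu^c\quad\text{and}\quad D_{c'}\le A^3D_c\qquad\text{if } A^{-1}\le c'/c\le A. \tag{5}$$

**Lemma 2** *For large $s$, all $c>0$ and every piece,*
$$\mu^c(\Omega_i)\le CD_c+\min\{cZ_i,(cZ_i)^{-1}\}. \tag{6}$$
*For every soft piece,*
$$\mu^c(\Omega_i)\le Cs^{\min(\kappa_i,1)}(D_c+e^{-s}). \tag{7}$$

Inequality (7) reflects that a neuron with a tiny output weight can move to the dead cone, where much more volume is available. To overcome the factor $s$ in (7), we need the following entropy inequality.

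**Proposition 1** *Let $c(s)=Ae^{\theta s}s^{-b}$, where either*

*(i) $A=1$, $b=n+2$ and $\theta\in[0,n+1]$; or*

*(ii) $A>0$, $|b|\le n+2$ and $\theta\in\{0,\dots,n\}$.*

*Then $H_{c(s)}$ converges as $s\to\infty$, and $\int_{s_0}^\infty D_{c(s)}\,ds\le C$. Here $s_0$ and $C$ may depend on $A$, but not on $\theta$ or $b$.*

**Proposition 2** *For $A>1$, let $\mathcal I_A=\bigcup_{\theta=0}^n[e^{\theta s}/A,\,Ae^{\theta s}]$. Then, with $C$ independent of $A$,*
$$\limsup_{s\to\infty}\int_{c\notin\mathcal I_A}\mu^c(\mathbb R^n)\frac{dc}c\le\frac CA .$$

**Step 3: Identify where each level lives.**

Let $\mathcal R_s$ be the set of $V$ in deficient cells $\mathcal C$ such that $|z|\le s$ and $T(w)$ has $\dim L(\mathcal C)$ singular values that are at least $1/s$.

**Proposition 3** *Fix $\theta\in\{0,\dots,n\}$ and put $c=e^{\theta s}$. Along any sequence $s\to\infty$ with $D_c\to0$, we have $\mu^c(\mathbb R^n\setminus\mathcal R_s)\to0$.*

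**Proof:** (Proof of Theorem 1) Take any sequence $t'\to\infty$. By Proposition 1, $\sum_{\theta=0}^nD_{e^{\theta s}}$ is integrable in $s$. We can therefore choose $t\le t'$ with $t'/t\to1$ such that this sum tends to zero at $s=\log 2t$. Propositions 2 and 3, together with (4) and (5), give $\mu_s(\mathcal R_s)\to1$.

On $\mathcal R_s$, the hidden-layer matrix of $W_t$ has range $L(\mathcal C)$, and its non-zero singular values are at least $\sqrt{2t}/s$. Moving the output weights by at most $s(s+|y|)/\sqrt{2t}$ therefore reaches the plateau.

It remains to show that the laws of $W_t$ and $W_{t'}$ are $o(1)$ apart in total variation. By (4) and Proposition 2, it suffices to show that $P_{t'-t}$ changes each $\mu^c$ by $o(1)$, uniformly for $c\in\mathcal I_A$ with $A$ fixed.

With respect to $e^{-E}dW$, the measure $\mu^c$ has density $g=\eta\,G_c^2e^{-|V|^2/2}$, where $\eta=ce^{-ns/2}$. Its Dirichlet energy is at most $\frac{\eta}{2t}(8D_c+2\mathbb E|V|^2)$. The spectral theorem gives
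$$\|P_{t'-t}g-g\|_2^2\le C_A\,\eta\,(t'-t)/t=o(\eta).$$
The set $\{g\ge\delta^3\eta\}$ has measure at most $(\delta^3\eta)^{-1}$, so the integral of $|P_{t'-t}g-g|$ over it is $o(1)$. By (4), its complement has $\mu^c$-mass at most $\delta+\mathbb P(e^{-|V|^2/2}<\delta)$. This tends to zero with $\delta$, uniformly in $s$, by (3). Since $P_{t'-t}$ preserves positivity and mass, $\|P_{t'-t}g-g\|_1\to0$. □

### 4.1 Proof of Theorem 2

**Proof:** Absorb $\beta$ into $E$ and into time. All densities below are with respect to $e^{-E}dW$.

We first claim that for almost every $V$, either $f(rV)\to0$ or $|f(rV)|\to\infty$ as $r\to\infty$. By o-minimality, each pre-activation of the last hidden layer, divided by $r$, has a limit in $[-\infty,\infty]$. This limit is the neuron's bias plus a term independent of that bias, so it is non-zero almost everywhere. If all these limits are negative, the layer's output $T_H$ satisfies $rT_H\to0$, and so $f\to0$. Otherwise $|T_H|$ is bounded below and $T_H/|T_H|$ converges, so $|f|\to\infty$ for almost all output weights.

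The first case occurs on an open set. Make all earlier pre-activations tend to $+\infty$, and give the last hidden layer negative weights and biases. In the first layer, let the biases dominate.

Put $\gamma_t(W)=t^{-n/2}e^{-|W|^2/4t}$. By the claim and dominated convergence, the mass of $\gamma_t$ has a positive limit, while its mass on $\{|f|>\delta\}$ tends to zero for each $\delta>0$. Moreover,
$$(\partial_t-\Delta+\nabla E\cdot\nabla)\gamma_t=-\frac{W\cdot\nabla E}{2t}\gamma_t .$$
Duhamel's formula and the substitution $W=\sqrt t\,V$ give, for all $t\ge t_0$,
$$\|P_{t-t_0}\gamma_{t_0}-\gamma_t\|_1\le\varepsilon(t_0):=\int e^{-|V|^2/4}\int_{\sqrt{t_0}}^\infty\big|\partial_re^{-E(rV)}\big|\,dr\,dV .$$
By o-minimality, the number of monotonicity intervals of $r\mapsto E(rV)$ is bounded uniformly in $V$ [20]. The inner integral is thus uniformly bounded and tends to zero. Hence $\varepsilon(t_0)\to0$.

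Choose $t_k\uparrow\infty$ with $\sum_k\varepsilon(t_k)<\|\gamma_{t_1}\|_1$. Start the process at time $t_1$ from $\psi_1=\gamma_{t_1}$. At time $t_{k+1}$, discard paths using independent randomness so that the remaining density is
$$\psi_{k+1}=\min(P_{t_{k+1}-t_k}\psi_k,\ \gamma_{t_{k+1}}).$$
This discards mass at most $\varepsilon(t_k)$, so positive mass survives forever. For $t\in[t_k,t_{k+1}]$, the surviving density exceeds $\gamma_t$ by at most $\varepsilon(t_k)$ in $L^1$.

Therefore $f(W_t)\to0$ in probability on the set of paths whose conditional survival probability is positive. From any initialization, $W_{t_1}$ has a positive density. The law of the subsequent path is thus equivalent to the one just considered, and the conclusion transfers. □

## 5 Conclusions

The absence of bad basins does not make plateaus harmless. For unregularized one-hidden-layer ReLU networks, sub-optimal plateaus are the long-time limit of noisy gradient descent, at every width and from every initialization. A guarantee that the loss stays low for all time must use something beyond the landscape, such as regularization or removal of the noise.

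Two questions remain open. One is the time scale of the collapse as a function of the width. The other is the full set of limits for deep networks, where we have proved collapse only with positive probability.

## References

[1] D. Li, T. Ding, and R. Sun. Over-parameterized deep neural networks have no strict local minima for any continuous activations. arXiv:1812.11039, 2018. Later version: On the benefit of width for neural networks: Disappearance of basins.

[2] L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384, 2018.

[3] Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

[4] T. Ding, D. Li, and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research*, 2022.

[5] K. Karhadkar, M. Murray, H. Tseran, and G. Montúfar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.

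[6] R. Holley, S. Kusuoka, and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.

[7] M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.

[8] Y. Zhang, P. Liang, and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.

[9] S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layers neural networks. arXiv:1804.06561, 2018.

[10] N. Fournier and C. Tardif. On the simulated annealing in $\mathbb R^d$. *J. Funct. Anal.*, 2021.

[11] M. Fornasier, L. Sun, and R. Ward. Large-time analysis of the Langevin dynamics for energies fulfilling Polyak–Łojasiewicz conditions. arXiv:2510.24925, 2025.

[12] M. Tsipory, O. Gaash, I. Harel, N. Srebro, and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.

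[13] V. Portilheiro, S. Liebana, A. Saxe, and P. Orbanz. Renormalized entropy from symmetries: Simplicity bias and neural heat death. arXiv:2611.27889, 2026.

[14] F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

[15] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[16] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[17] M. Gromov. Spectral geometry of semi-algebraic sets. *Ann. Inst. Fourier*, 1992.

[18] V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.

[19] M. Fukushima, Y. Oshima, and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, 2011.

[20] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

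[21] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 1999.

[22] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

## A Proof of Lemma 1

**The pieces.** Fix a cell and the signs of the $a_j$. Then $v$ ranges over a polyhedral cone that does not depend on the $|a_j|$. Subdivide it into simplicial cones on which no coordinate of $v$ or of $Jv$ changes sign. On each of them, $v=\sum_{k=1}^{md}\tau_ke_k$ with $\tau_k>0$. This defines one piece. Call $k$ *visible* if $Je_k\ne0$.

Use the coordinates $\xi=(\log|a_j|,\log\tau_k)\in\mathbb R^n$. Then $dV=\text{const}\cdot e^{h(\xi)}d\xi$, where
$$h=\sum_k\log\tau_k+(1-d)\sum_j\log|a_j| .$$
Let $\ell_\alpha(\xi,s)$ run over the following linear forms:

1. $\log|a_j|$, for every $j$;
2. $\log\tau_k-\log|a_j|$, whenever the $j$-th block of $e_k$ is non-zero;
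3. $\ell_k=\log\tau_k+s$, for visible $k$.

Put $M_\alpha=e^{\ell_\alpha}$. Up to sign, each coordinate of $V$ is a non-negative combination of the $M_\alpha$ of the first two kinds. The same holds for $z$ and the third kind. Every $M_\alpha$ occurs in some coordinate. Hence $U_s$ is a fixed quadratic polynomial in $M$, and
$$|M|^2/C-C\le U_s\le C|M|^2+C .$$

**Part (a).** The absolute values of the coordinates of $V$ and $z$ are convex in $\xi$. Each $\frac12(z_i-y_i)^2$ differs by a bounded amount from a smooth, convex, non-decreasing function of $|z_i|$. So $U_s-h$ is the sum of $\frac12|V|^2$, a convex function and a uniformly bounded function. Also,
$$\nabla_\xi^2\,\tfrac12|V|^2\succeq\sum_l\nabla_\xi V_l\,\nabla_\xi V_l^\top ,$$
and the right side is the Euclidean metric of $V$ written in the coordinates $\xi$.

The Brascamp–Lieb inequality [16] states that a probability density $e^{-\Phi}$ with $\nabla^2\Phi\succ0$ satisfies $\operatorname{Var}F\le\mathbb E[\nabla F^\top(\nabla^2\Phi)^{-1}\nabla F]$. Without the bounded term, this gives (a) with constant $1$. The bounded term changes the constant by a bounded factor.

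**Part (b).** Let $\mathsf P=\{\xi:\ell_\alpha(\xi,1)\le0\ \forall\alpha\}$. This polyhedron has non-empty interior, and $\int_{\mathsf P}e^h<\infty$ because $V$ is bounded on it. So $h$ attains its maximum $-\lambda$ on a bounded face $Q$. Put $\kappa=\dim Q$ and $\varrho=\operatorname{dist}(\xi,sQ)$.

Hoffman's bound [22] says that the distance to a non-empty polyhedron is at most a constant times the largest constraint violation, with a constant independent of the right-hand side. We apply it to $s\mathsf P$ and $sQ$. With $p=\max_\alpha(\ell_\alpha)_+$, it gives
$$h+\lambda s\le Cp,\qquad \varrho\le Cp+C(h+\lambda s)_- .$$
Consequently,
$$h+\lambda s-U_s\le C-(\varrho+|M|^2)/C. \tag{8}$$
The left side is at least $-C$ when $\varrho\le1$. Therefore $Z\asymp e^{-\lambda s}s^\kappa$, and all moments of $\varrho$ and $|M|$ under $\nu$ are bounded uniformly in $s$.

Write $\xi=s\zeta+\xi^\perp$, with $\zeta$ in the affine hull of $Q$ and $\xi^\perp$ orthogonal to that hull. Differentiating $Z$ in these coordinates gives
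$$(\log Z)'=-\lambda+\frac\kappa s-\sum_\alpha\mathbb E_\nu\Big[M_\alpha\frac{\partial U_s}{\partial M_\alpha}\,\ell_\alpha(\zeta,1)\Big].$$
Forms that vanish on $Q$ contribute nothing. For the others, $s|\ell_\alpha(\zeta,1)|\le|\ell_\alpha(\xi,s)|+C\varrho$. By (8), the corresponding term is at most
$$Cs^{-\kappa-1}\int e^{-|\ell_\alpha|/2-\varrho/C}d\xi$$
in absolute value. If $\ell_\alpha(\cdot,1)$ is a non-zero constant on $Q$, the integral is exponentially small. Otherwise it is $O(s^{\kappa-1})$, as one sees by first integrating in a direction parallel to $Q$ along which $\ell_\alpha$ varies. The remainder is thus $O(s^{-2})$.

**Part (c).** The constraints of $\mathsf P$ have the forms $\xi_p\le0$, $\xi_p\le-1$ and $\xi_p\le\xi_{p'}$. Its vertices are therefore integral, and $\lambda$ is an integer. We have $\lambda\ge0$ because $Z$ is bounded. We have $\lambda\le md$ because the point with all $\log|a_j|=0$ and all $\log\tau_k=-1$ is feasible.

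The constraints that are tight on $Q$ split the coordinates into blocks of equal coordinates. Each block is constant, with value $0$ or $-1$, or else free. Each $\log\tau_k$ has a positive coefficient in $h$ and is only constrained from above, so one of its constraints is tight on $Q$. Thus every free block contains some $\log|a_j|$.

Suppose there is a free block. Choose one with the smallest value at a relative interior point of $Q$. Only blocks of constant value $-1$ can constrain it from below, and one does because $Q$ is bounded. From any point of $Q$ we may lower this block to $-1$ within $Q$. So some $\log|a_j|$ equals $-1$ on a face $Q'$ of dimension $\kappa-1$. If there is no free block but some $\log|a_j|$ equals $-1$, put $Q'=Q$.

In both cases the unit neighborhood of $sQ'$ lies in $I_j$ and has $\pi_s$-mass at least $e^{-\lambda s}s^{\dim Q'}/C$. The piece is soft.

In the remaining case, $Q$ is the point whose coordinates are $-1$ for visible $k$ and $0$ otherwise. Then $\lambda$ is the number of visible indices. Put $\tau'_k=e^s\tau_k$ for these indices, so that $z$ is linear in $\tau'$. By (8) and dominated convergence, the joint density of $\tau'$, the $|a_j|$ and the invisible $\tau_k$ converges in $L^1$.

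In the limit, $\tau'$ has density proportional to $e^{-|z-y|^2/2}$ on $\mathbb R_+^\lambda$. Integrating by parts along the radial field gives $\mathbb E\langle z,z-y\rangle=\lambda$. The limit of $v$ has a density on the span of the $md-\lambda$ invisible generators, which lie in $\ker J$. The piece is stiff. □

## B Proof of Lemma 2

Let $\bar G$ be the mean of $G=G_c$ under $\nu_i$. Lemma 1(a) gives $\mu^c(\Omega_i)\le CD_c+cZ_i\bar G^2$. Since $\bar G\le1$ and $cZ_i\bar G\le1$, we obtain (6).

For (7), we use the Poincaré inequality on a bounded convex set $B$ in the form
$$\int_BF^2\le C\int_B|\nabla F|^2+C\int_{B'}F^2, \tag{9}$$
where $B'\subset B$ is a fixed set of positive measure.

Fix all neurons other than $j$ at values that occur in $I_j$. Let $B=\{|w_j|\le C_0\}$, and let $B'$ be its dead part. The density of $\pi_s$ lies between two positive constants on each of the sets
$$S_1=\{|a_j|\le C_0e^{-s}\}\times B,\qquad S_2=\{|a_j|\le1\}\times B' .$$
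Apply (9) in $w_j$ on $S_1$. Then apply $\sup F^2\le C\int_{-1}^1(F^2+F'^2)$ in $a_j$ on $S_2$. This gives
$$\int_{S_1}G^2\le C\int_{S_1\cup S_2}|\nabla G|^2+Ce^{-s}\int_{S_2}G^2 .$$
Integrating over the other neurons yields $\mu^c(I_j)\le C(D_c+e^{-s})$. Finally,
$$\nu_i(I_j)\,cZ_i\bar G^2\le2\mu^c(I_j)+2cZ_i\operatorname{Var}_{\nu_i}G\le C(D_c+e^{-s}),$$
and (7) follows from Lemma 1(c). □

## C Proof of Proposition 1

Put $q=c\,\pi_s$, $G=G_c$ and $\Psi(x)=x^2/(1+x)$, so that $H_c=\int\Psi(u/c)\,dq$. We have $x\Psi'-\Psi=x^2/(1+x)^2$ and $\Psi''/2\ge(1+x)^{-4}$. Equation (2) gives, in the time-integrated sense,
$$H_c'\le-D_c-\int G^2\,\partial_sq. \tag{10}$$
To justify the integration by parts, insert a radial cutoff at radius $r$. The extra term is at most $C\,\mathbb E[1+|z|^2;\ |V|\ge r]$, whose integral over a bounded time interval tends to zero by (3). In particular, $D_c$ is locally integrable.

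We estimate the last term of (10) on one piece, in the coordinates of Appendix A. There $q=\text{const}\cdot e^{\Lambda-U_s}d\xi$, with $\Lambda=\log c+h$.

**A slow transport field.** Let $Y$ have component $\min(\xi_k,-s)/s$ for visible $k$, and component $\xi_p/s$ in every other coordinate. For visible $k$,
$$(\partial_s+Y)\ell_k=\min(\ell_k,0)/s .$$
For each form of the first two kinds, $Y\ell_\alpha$ equals either $\ell_\alpha/s$ or $(\ell_\alpha-(\ell_k)_+)/s$ for a visible $k$. It follows that both the Euclidean speed $|YV|$ and $|(\partial_s+Y)U_s|$ are at most $CR/s$.

Define $S$ by $\partial_sq+\operatorname{div}_\xi(qY)=Sq$. Since $s(\log c)'=\log c+O(\log s)$,
$$sS=\Lambda+O(\log s+R),\qquad \bar S:=\mathbb E_\nu S=(\log cZ)' . \tag{11}$$
The decay (8) allows us to integrate by parts:
$$-\int G^2\partial_sq=-2\int G\,(YG)\,dq-\int G^2S\,dq .$$
As $G^2q\le\mu_s$, the first term is at most $Cs^{-1}(D_c\,\mathbb ER^2)^{1/2}$.

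**Truncating the source.** Put $\omega=s^{1/4}$, and let $\tilde S$ be $S$ clipped to $[-\omega/s,\omega/s]$. For large $s$, (11) gives
$$s(\tilde S-S)\le(\Lambda+\omega/2)_-+CR^2/\omega .$$
By (8) and $U_s\ge0$,
$$\int(\Lambda+\omega/2)_-\,dq\le Ce^{-\omega/4}\int\min\big(1,e^{(\Lambda-U_s)/2}\big)\,d\xi\le Ce^{-\omega/4}s^n .$$
Replacing $S$ by $\tilde S$ therefore costs at most $Cs^{-5/4}\mathbb ER^2$.

**Averaging the source.** We have
$$-\int G^2\tilde S\,dq=-\mu^c(\Omega)\,\mathbb E_\nu\tilde S-cZ\operatorname{Cov}_\nu(G^2,\tilde S).$$
By Cauchy–Schwarz and Lemma 1(a), the covariance term is at most
$$\frac{4\omega}s\,\big(cZ\operatorname{Var}_\nu G\big)^{1/2}\mu^c(\Omega)^{1/2}\le Cs^{-3/4}D_c^{1/2}.$$

For the mean, use $\tilde S\ge\min(\bar S,0)+\min(S-\bar S,\omega/s)$. By (8) and (11), every $L^p(\nu)$ norm of $s(S-\bar S)$ is $O(\log s)$. Hence $\mathbb E_\nu\tilde S\ge-\bar S_--O(s^{-2})$. Also $\mu^c(\Omega)\le\min(1,cZ)$.

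**Conclusion.** Put $\phi_i=c\,e^{-\lambda_is}s^{\kappa_i}$. Summing over the pieces, and using Lemma 1(b) and Young's inequality, we obtain
$$H_c'\le-\tfrac12D_c+Cs^{-5/4}\mathbb ER^2+C\sum_i\big((\log\phi_i)'\big)_-\min(1,\phi_i). \tag{12}$$
The second term is integrable by (3). We check that the third has a uniformly bounded integral.

In case (i), $(\log\phi_i)'<0$ implies $(\theta-\lambda_i)s<n+2$, and hence $\phi_i\le Cs^{-2}$.

In case (ii), $\phi_i$ decays exponentially if $\lambda_i>\theta$, and increases for large $s$ if $\lambda_i<\theta$. If $\lambda_i=\theta$, then $\phi_i$ is monotone and the integral is at most $1+(\log\phi_i(s_0))_+$.

Since $0\le H_c\le1$, both claims follow from (12). □

## D Proof of Proposition 2

The levels in case (i) of Proposition 1 sweep out $[c_1,c_2]$, where $c_1=s^{-n-2}$ and $c_2=e^{(n+1)s}s^{-n-2}$. The levels below $c_1$ carry mass at most $c_1\pi_s(\mathbb R^n)\to0$.

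The levels above $c_2$ carry mass $H_{c_2}$. Let $g_t$ be the density of $W_t$ with respect to $e^{-E}dW$. By Jensen's inequality, $\int(g_t-K)_+e^{-E}dW$ is non-increasing in $t$ for every $K$. So the variables $g_t(W_t)$, $t\ge1$, are tight. Since $u=e^{ns/2+|V|^2/2}g_t$, we get $H_{c_2}\to0$.

Let $\mathcal J=\bigcup_{\theta=0}^n[e^{\theta s}s^{-n-2},\,e^{\theta s}s^{n+2}]$, and set
$$\mathcal D_1(s)=\int_{c_1}^{c_2}D_c\frac{dc}c,\qquad \mathcal D_2(s)=\int_{\mathcal J}D_c\frac{dc}c .$$
Integrate the bound of Proposition 1 over $\theta$ in case (i), and over $b$ in case (ii) with $A=1$. This gives
$$\int^\infty\frac{\mathcal D_1}s\,ds<\infty,\qquad\int^\infty\frac{\mathcal D_2}{\log s}\,ds<\infty .$$
Thus $\mathcal D_1+s\mathcal D_2$ is integrable against $ds/(s\log s)$. This measure has infinite mass, so $\mathcal D_1+s\mathcal D_2\to0$ along some sequence $s\to\infty$. We work along this sequence.

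For a soft piece, use (7) on $\mathcal J$ and (6) on $[c_1,c_2]\setminus\mathcal J$. We get
$$\mu_s(\Omega_i)\le Cs\mathcal D_2+C\mathcal D_1+o(1)\to0 .$$
For a stiff piece, $Z_i\asymp e^{-\lambda_is}$. By (6), the levels outside $\mathcal I_A$ give it mass at most $C/A+o(1)$. By (4), it follows that
$$\sum_{\theta=0}^n\big(H_{e^{\theta s}/A}-H_{Ae^{\theta s}}\big)\ge1-\frac CA-o(1).$$
The left side converges as $s\to\infty$ by Proposition 1. The inequality therefore holds without restriction to the sequence, which is the claim. □

## E Proof of Proposition 3

It suffices to prove the claim along a subsequence of any given subsequence. We may thus assume that the mean of $G=G_c$ under each $\nu_i$ converges.

Call a piece *occupied* if it is stiff, $\lambda_i=\theta$, and this limit is positive. Every other piece has $\mu^c(\Omega_i)\to0$. This follows from (6) if $(\lambda_i,\kappa_i)\ne(\theta,0)$, from (7) for soft pieces with $\kappa_i=0$, and from Lemma 1(a) in the remaining case. On an occupied piece, Lemma 1 shows that $\mu^c-p_i\nu_i\to0$ in total variation for some $p_i>0$. Call a cell occupied if it contains an occupied piece.

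**Every neuron of an occupied cell is redundant.** Let $\mathcal C$ be occupied, write $L=L(\mathcal C)$, and let $r$ be the generic rank of $T(w)$ on $\mathcal C$. By Lemma 1(c), $md-\theta\le\dim\ker J$. Hence
$$r\le\dim L\le\theta .$$
Let $\Pi=\Pi(w)$ be the orthogonal projection onto the row space of $T(w)$. Integrate by parts in $a$ along the field $\Pi a$, whose divergence is $r$:
$$\int_{\mathcal C}\big(\langle z,z-y\rangle+|\Pi a|^2-r\big)\,d\mu^c=2c\int_{\mathcal C}G\;\Pi a\cdot\nabla_aG\,d\pi_s .$$
The right side is $O(D_c^{1/2})$ by (3) and (4). The integrand on the left is bounded below, and $\langle z,z-y\rangle$ has mean $\theta\ge r$ under the limit law of each occupied piece. Fatou's lemma forces
$$r=\dim L=\theta,$$
and forces $\Pi a\to0$ in probability on each occupied piece of $\mathcal C$.

If deleting column $j$ lowered the generic rank, the $j$-th basis vector would lie in the row space of $T$ almost everywhere. Then $|a_j|\le|\Pi a|\to0$, contradicting stiffness. So every $T_{-j}$ has generic rank $r$.

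**The redundancy persists in the limit.** Choose a generic $w^*$ in the cell. Every column of $T(w^*)$ is a combination of the others, so there is $a^*\in\ker T(w^*)$ with no zero entry. In particular, $r<m$.

The vector $v^*=(a_j^*w_j^*)_j$ lies in $\ker J$, and each matrix $[D_lXv_l^*]_{l\ne j}$ has rank $r$. These conditions say that certain polynomials do not vanish, so they hold almost everywhere on $\ker J$. Since $\dim\ker J=md-\theta$, the limit law of $v$ has a density on $\ker J$. Under the limit law, every $T_{-j}$ therefore has rank $r$ almost surely, and so does $T$.

The variable $z$ is tight on occupied pieces. Since $\mathbb R^N$ is itself a coordinate subspace, it only remains to show that $L$ is not a non-zero coordinate subspace.

**Coordinate subspaces are impossible.** Suppose that $L=\mathbb R^I$ with $I\ne\emptyset$. Among the occupied cells with this subspace, choose $\mathcal C$ with the fewest alive neurons, and let $j$ be alive. For a large constant $K$, put
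$$B=\{w_j:\ |w_j|\le K,\ x_i^\top w_j\le0\text{ for all }i\notin I\}.$$
This set is convex, and its dead part $B'$ has positive measure. It contains every value of $w_j$ in $\mathcal C$ of norm at most $K$. Moreover, $(Xw_j)_+\in L$ throughout $B$.

Restrict the other hidden weights to have their activation patterns in $\mathcal C$, norm at most $K$, and $r$-th singular value of $T_{-j}$ at least $1/K$. With $T_{-j}^+$ the pseudo-inverse, change variables by
$$\tilde a_j=a_j,\qquad \tilde a_{-j}=a_{-j}+a_jT_{-j}^+(Xw_j)_+ .$$
This preserves volume, and $f=T_{-j}\tilde a_{-j}$ no longer depends on $w_j\in B$. Restrict also to $|\tilde a|\le K$. By the preceding paragraph, for large $K$ the part of $\mathcal C$ satisfying all these restrictions has $\mu^c$-mass bounded away from zero.

As $w_j$ varies over $B$ with the other new variables fixed, the density of $\pi_s$ changes by a bounded factor. The point $V$ is a Lipschitz function of $w_j$. Both bounds are uniform in $s$. Applying (9) in $w_j$ and integrating over the other variables gives
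$$0<\liminf\big(D_c+\mu^c(\mathcal C')\big),$$
where $\mathcal C'$ is obtained from $\mathcal C$ by making neuron $j$ dead.

Thus $\mathcal C'$ is occupied. It has the same subspace $L$, because $T_{-j}$ has range $L$, and it has fewer alive neurons. This contradicts the choice of $\mathcal C$. □
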